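\documentclass[letterpaper,10pt]{article}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\hat}{\widehat}

\title{Missing Pairs in Transition Matrix Estimation:\\
Learning Vector Autoregressive Processes from Disjoint Recordings}
\author{Claude}
\date{Autonomous unpublished manuscript}

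\begin{document}
\maketitle

\begin{abstract}
Large dynamical networks, such as neural circuits, are often recorded a few nodes at a time, so that most pairs of nodes are never seen together. The usual estimators for vector autoregressions with missing data need every pair to be observed. We determine exactly how far this requirement can be relaxed. A generic process on $p$ nodes, with unknown innovation covariance, is identifiable up to unavoidable signs if and only if every node is recorded together with some other node and the recorded pairs do not form a perfect matching. Thus $\lfloor p/2\rfloor+1$ of the $\binom p2$ pairs determine the entire transition matrix. We also give a polynomial-time estimator for disjoint recording sessions of size at least $m\ge32\sqrt p$. For any stable transition matrix under a small Gaussian perturbation, and any innovation covariance, its error after $n$ steps is $M^{O(p/m)}/\sqrt n$, where $M$ is polynomial in the problem parameters. The order $p/m$ of the exponent is optimal. The proofs rest on 1) a reduction of identifiability to a rigidity problem, whose constraints express the symmetry of the unobserved covariances, and 2) a spectral gap that measures how firmly the dynamics tie two disjoint recordings together.
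\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{w_t\}$ be the stationary solution of the $p$-dimensional VAR(1) recursion
\begin{equation}\label{eq:var}
w_{t+1}=B_0w_t+\epsilon_t .
\end{equation}
The transition matrix $B_0$ has spectral radius below one. The innovations are i.i.d., with mean zero, covariance $\Sigma\succ0$ and finite fourth moments. Both $B_0$ and $\Sigma$ are unknown. The covariance $\Gamma$ of $w_t$ solves $\Gamma=B_0\Gamma B_0'+\Sigma$, and $\E w_{t+h}w_t'=B_0^h\Gamma$ for $h\ge0$.

A \emph{design} is a family of subsets $\Omega_a\subseteq\{1,\dots,p\}$, called \emph{sessions}. In session $a$ we see $C_aw_t$ for $n$ consecutive steps, where $C_a$ selects the coordinates in $\Omega_a$. Different sessions are independent runs of \eqref{eq:var}. We can therefore estimate the \emph{session autocovariances}
\begin{equation}\label{eq:data}
\Gamma_a(h)=C_aB_0^h\Gamma C_a',\qquad h\ge0 .
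\end{equation}
For Gaussian innovations they determine the law of the data. If two nodes share no session, we have no sample of their covariance at any lag. We ask which designs nevertheless determine $B_0$, and at what cost.

When the sessions partition the nodes, we use the following \emph{stitching estimator}. Its only parameter is a depth $H$.
\begin{enumerate}
\item For each session, form from the sample autocovariances the block Hankel matrices $\hat\cH_a=[\hat\Gamma_a(i+j)]$ and $\hat\cH_a^+=[\hat\Gamma_a(i+j+1)]$, with $0\le i,j<H$. Let $P_a,Q_a$ hold the $p$ leading left and right singular vectors of $\hat\cH_a$. Writing $\hat\cH_a^{\rm row}$ and $\hat\cH_a^{\rm col}$ for its first block row and column, set
\begin{equation}\label{eq:hk}
\hat C_a=\hat\cH_a^{\rm row}Q_a,\quad
\hat A_a=(P_a'\hat\cH_aQ_a)^{-1}P_a'\hat\cH_a^+Q_a,\quad
\hat N_a=(P_a'\hat\cH_aQ_a)^{-1}P_a'\hat\cH_a^{\rm col}.
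\end{equation}
\item For each $a\ne1$, let $(X_a,Y_a)$ be a pair of real $p\times p$ matrices of unit total Frobenius norm that minimizes
\begin{equation}\label{eq:stitch}
\norm{\hat A_1X-X\hat A_a}_F^2+\norm{\hat A_aY-Y\hat A_1}_F^2
+\norm{\hat C_1X\hat N_a-(\hat C_aY\hat N_1)'}_F^2 .
\end{equation}
Rescale the pair so that $\operatorname{tr}(X_aY_a)=p$. Set $Y_1=I$.
\item Let $\hat T$ be the $p\times p$ matrix whose rows in $\Omega_a$ are $\hat C_aY_a$. Return $\hat B=\hat T\hat A_1\hat T^{-1}$.
\end{enumerate}
If a step is undefined, return zero. Minimizing \eqref{eq:stitch} is a singular vector computation, so the running time is polynomial in $p$, $H$ and $n$. Step 1 fits a model to each session in its own unknown coordinates. Step 2 aligns these coordinates. Its last term asks only that the covariance between two sessions, which is never observed, be the same when computed from either side.

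The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:remarks}. Section~\ref{sec:ident} classifies the designs. Section~\ref{sec:error} reduces the error of the estimator to two conditions, and Section~\ref{sec:anti} verifies them.

\subsection{Prior Art and New Challenges}

Jalali and Willett \cite{JW18}, building on \cite{LW12}, estimate $B_0$ by dividing the sample autocovariances entrywise by those of the observation mask. They close by remarking that the method extends to any stationary mask whose autocovariances at lags zero and one have no zero entries. The randomly sampled processes of \cite{RJEG17,DD21,RTW26} likewise reveal every pair. In the mixed-frequency problem \cite{ADF16} some lags are missing, but every pair is still seen at other lags. In our setting most entries of the mask autocovariance can vanish at every lag.

In neuroscience this is the \emph{stitching} problem. Shotgun designs \cite{SKS15,Mis16} arrange for all pairs to be recorded, and low-rank completion \cite{BY14} relies on overlaps between sessions. Nonnenmacher, Turaga and Macke \cite{NTM17} showed that matching the dynamics fitted in different sessions reduces the overlap needed in low-dimensional latent models. Our reduction in Section~\ref{sec:modal} uses that idea. Closest to our question, Turaga et al.\ \cite{TBP13} found in simulations that expectation maximization can estimate connections between two halves of a circuit that were never recorded together. Recent work treats coverage conditions for pooled covariances \cite{Sim26} and the stitching of cross-spectra \cite{ZT26}. We know of no earlier classification of the designs that identify a generic VAR, and of no finite-sample guarantee for disjoint sessions.

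The difficulty is that matching the dynamics leaves $p$ unknown scale factors for each group of overlapping sessions. When the groups are small, no two of them can be aligned on their own, and uniqueness is a property of one large nonlinear system. We adapt the stress argument of Connelly \cite{Con05} from rigidity theory. The problem resembles that of body--bar frameworks \cite{CJW13}, but our constraints are not in general position, so those results do not apply. Step 1 of the estimator is the Ho--Kalman algorithm \cite{HK66}, and our perturbation model is that of smoothed analysis \cite{ST04}.

\subsection{Matrix Quantities}

We write $A'$ for the transpose, without conjugation, and $A^*$ for the conjugate transpose. The spectral and Frobenius norms are $\norm{A}$ and $\norm{A}_F$, and $\sigma_j(A)$ is the $j$-th largest singular value. Tuples of matrices carry the total Frobenius norm. For index sets $\cI,\cJ$, the matrix $C_\cI$ selects the coordinates in $\cI$, and $A_{\cI\cJ}=C_\cI AC_\cJ'$. Entrywise product and division are $\odot$ and $\oslash$. A GOE matrix is symmetric with independent centered Gaussian entries, of variance one off the diagonal and two on it. Constants hidden in $O(\cdot)$ are universal.

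\subsection{Salient Characteristics of the Model}

The \emph{recording graph} of a design joins two distinct nodes if some session contains both. Its connected components, among the nodes that are recorded at all, are the \emph{blocks}. A \emph{block sign matrix} is a diagonal matrix $D$ with entries $\pm1$ that is constant on each block. The parameters $(B_0,\Sigma)$ and $(DB_0D,D\Sigma D)$ have the same session autocovariances, so these signs can never be recovered.

Following \cite{JW18}, we measure the size and stability of a stable matrix $B$ by
\[
\vartheta_0(B)=\max_{|z|=1}\norm{I-Bz},\qquad
\vartheta_1(B)=\max_{|z|=1}\norm{(I-Bz)^{-1}} .
\]
Both are at least one. For disjoint sets $\cI,\cJ$ and a symmetric matrix $\Gamma$, consider the linear map on pairs of real $p\times p$ matrices
\[
\mathcal S(F,R)=\big(BF-FB,\ BR-RB,\ (F\Gamma-\Gamma R')_{\cI\cJ}\big).
\]
It vanishes at $(I,I)$. We define the \emph{stitching gap} as
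\begin{equation}\label{eq:gap}
\vartheta_3(B,\Gamma;\cI,\cJ)=\min\big\{\norm{\mathcal S(F,R)}_F:\ \norm{(F,R)}_F=1,\ (F,R)\perp(I,I)\big\}.
\end{equation}
Enlarging $\cI$ or $\cJ$ cannot decrease it.

\section{Main Results}\label{sec:main}

Let $\Theta$ be the set of real pairs $(B,\Sigma)$ with $B$ stable and $\Sigma\succ0$, equipped with Lebesgue measure. A \emph{twin} of a parameter is any element of $\Theta$ with the same session autocovariances. No genericity is required of a twin.

\begin{theorem}[main result]\label{thm:main}
Let $p\ge3$. Every design falls into exactly one of the following cases.
\begin{enumerate}[label=(\roman*)]
\item Every node has a neighbor in the recording graph, and the graph is not a perfect matching. Then for almost every $(B_0,\Sigma)$, the only twins are $(DB_0D,D\Sigma D)$ with $D$ a block sign matrix.
\item The recording graph is a perfect matching. Then almost every parameter has finitely many twins. On a nonempty open subset of $\Theta$, some twin has a transition matrix not of the form $DB_0D$.
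\item Some node has no neighbor. Then almost every parameter has a continuum of twins with distinct transition matrices.
\end{enumerate}
\end{theorem}

In particular, with sessions of two nodes, $\lfloor p/2\rfloor+1$ sessions are necessary and sufficient.

If some nodes are never recorded, $B_0$ cannot be identified. One can still ask for the autocovariances between different sessions. Call a design \emph{stitchable} if, for almost every parameter, every twin has the same joint autocovariance function on the recorded nodes, up to a block sign matrix.

\begin{theorem}[hidden nodes]\label{thm:hidden}
Two disjoint sessions of sizes $m_1,m_2$ are stitchable if and only if $m_1m_2>p$. For $r\ge2$, a design of $r$ disjoint sessions of the same even size $m$ is stitchable if and only if $rm^2>2p$.
\end{theorem}

For a finite-sample statement, ``almost every'' has to be quantified. Fix any stable matrix $\bar B$ and any innovation law as in \eqref{eq:var}. Let
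\begin{equation}\label{eq:smooth}
B_0=\bar B+\gamma Z,\qquad 0<\gamma\le\frac1{12\sqrt p\,\vartheta_1(\bar B)},
\end{equation}
where $Z$ has i.i.d.\ standard Gaussian entries. The matrix $\Sigma$ is not perturbed, and may be the identity. An unstable $B_0$, which occurs with probability at most $e^{-p/2}$, counts as a failure of the estimator. Define
\[
M=\frac{p\,\vartheta_0(\bar B)\,\vartheta_1(\bar B)}{\gamma}\Big(\norm{\Sigma^{-1}}+\big(\E\norm{\epsilon_t}^4\big)^{1/2}\Big).
\]

\begin{theorem}[estimation]\label{thm:est}
There is a universal constant $c_0$ with the following property. Let two or more sessions partition the nodes, each of size at least $m\ge32\sqrt p$. Let $B_0$ follow \eqref{eq:smooth}, and put $K=M^{c_0p/m}$. If $n\ge K^2$, then with probability at least $1-1/p$ the stitching estimator with $H=\lceil3p/m\rceil$ satisfies
\[
\min_D\norm{\hat B-DB_0D}_F\le\frac K{\sqrt n},
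\]
where $D$ ranges over the block sign matrices.
\end{theorem}

A bounded number of disjoint sessions of comparable size therefore suffice in polynomial time and with polynomially many samples. The dependence on the number of sessions cannot be removed.

\begin{theorem}[lower bound]\label{thm:lower}
There is a universal constant $c_1>0$ with the following property. Let $p\ge3$, let $p/m\ge2$ sessions of size $m$ partition the nodes, and let the innovations be $\mathcal N(0,I)$. Let $B_0$ follow \eqref{eq:smooth} with $\bar B=0$, and put $\beta=3\gamma\sqrt p\le1/4$ and $h_0=\lfloor p/2m\rfloor$. If $n\le c_1p^{-2}\beta^{-2h_0}$, then every estimator satisfies
\[
\min_D\norm{\hat B-DB_0D}_F\ge\frac{\gamma p}{20}\,\beta^{h_0/2}
\]
with probability greater than $1/2$.
\end{theorem}

\section{Remarks on the Main Quantities}\label{sec:remarks}

\subsection{The Exponent}
Take $\bar B=0$, $\gamma=1/p$ and standard Gaussian innovations, so that $M=O(p^3)$. Suppose some estimator has error at most $K/\sqrt n$, with probability at least $1/2$, for all $n\ge K^2\ge1$. Applying Theorem~\ref{thm:lower} at the largest admissible $n$ gives $K\ge\beta^{-h_0/2}/O(p)=p^{\Omega(p/m)-O(1)}$. This matches the exponent in Theorem~\ref{thm:est} up to constants. Also, the estimator aligns sessions two at a time, and Theorem~\ref{thm:hidden} shows that this is not possible in general when $m\le\sqrt p$.

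\subsection{The Exceptional Set}
Some parameters must be excluded. If $B_0=0$, the entries of $\Sigma$ between disjoint sessions have no effect on the data. If $B_0$ is symmetric and $\Sigma=I$, then $\mathcal S(F,F)=0$ for every polynomial $F$ in $B_0$, and the stitching gap vanishes. More generally, the construction in Section~\ref{sec:nonunique} produces twins of time-reversible processes. Stitching makes essential use of irreversibility.

\subsection{The Support}
A generic matrix is dense, and Theorem~\ref{thm:est} covers a sparse $\bar B$ only after a small dense perturbation. The estimator is also consistent for exactly sparse networks, although we do not bound the constant in this case.

\begin{corollary}\label{cor:sparse}
Let the sessions be as in Theorem~\ref{thm:est}. Fix any strongly connected directed graph on the $p$ nodes with a loop at every node. For almost every stable $B_0$ supported on this graph and almost every $\Sigma\succ0$, the stitching estimator with $H=p$ satisfies $\min_D\norm{\hat B-DB_0D}_F=O_{\P}(n^{-1/2})$ as $n\to\infty$.
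\end{corollary}

The estimator is not told the graph. The proof is in Appendix~\ref{app:sparse}.

\section{Identifiability as a Rigidity Problem}\label{sec:ident}

In this section the design has $r$ blocks, of sizes $m_1\ge\dots\ge m_r$. There are $q=\sum_am_a\le p$ recorded nodes, and $\Pi_a$ is the coordinate projection of $\C^q$ onto block $a$.

\subsection{Modal Coordinates}\label{sec:modal}

The map $(B,\Sigma)\mapsto(B,\Gamma)$ is a diffeomorphism of $\Theta$ onto an open set. So for almost every parameter, the entries of $B_0$ and of the upper triangle of $\Gamma$ are algebraically independent over $\Q$. Call such a parameter \emph{generic}, and write
\[
B_0=V\Lambda V^{-1},\qquad\Gamma=VSV',
\]
with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $S$ complex symmetric. Scale the eigenvectors so that the first row of $V$ is algebraically independent over $\Q(B_0,\Gamma)$. Counting transcendence degrees shows that the free entries of $(\Lambda,V,S)$ are then algebraically independent. Let $U\in\C^{q\times p}$ consist of the recorded rows of $V$, and let $G=US$. Neither matrix has a zero entry, and for recorded nodes $i,j$,
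\begin{equation}\label{eq:modal}
(B_0^h\Gamma)_{ij}=\sum_{k=1}^pU_{ik}G_{jk}\lambda_k^h .
\end{equation}

Consider a twin $(\tilde B,\tilde\Sigma)$. For $i=j$, the sequence \eqref{eq:modal} has minimal polynomial $\prod_k(z-\lambda_k)$, which must divide the characteristic polynomial of $\tilde B$. So $\tilde B$ has the same simple eigenvalues, and we define $\tilde U,\tilde G$ in the same way. Comparing coefficients gives $\tilde U_{ik}\tilde G_{jk}=U_{ik}G_{jk}$ whenever $i$ and $j$ lie in a common session, including $i=j$. Hence there is $t\in(\C\setminus\{0\})^{r\times p}$ with
\begin{equation}\label{eq:action}
\tilde U_{ik}=t_{ak}U_{ik},\qquad\tilde G_{ik}=t_{ak}^{-1}G_{ik}\qquad\text{for $i$ in block $a$.}
\end{equation}
We write \eqref{eq:action} as $\tilde x=t\cdot x$, where $x=(U,G)$. By rescaling the eigenvectors of $\tilde B$, we make the first row of $t$ all ones. We call this $t$ the \emph{multiplier} of the twin, and call it \emph{trivial} if each row is constantly $1$ or constantly $-1$.

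By \eqref{eq:modal}, the multiplier determines, and is determined by, the joint autocovariance function of the twin on the recorded nodes. If $q=p$, it determines the twin and is determined by $\tilde B=\tilde U\Lambda\tilde U^{-1}$. Trivial multipliers correspond to block sign matrices.

The constraint on $t$ is that covariance matrices are symmetric. Both $x$ and $t\cdot x$ lie in
\[
\cL=\{(U,G):\ \operatorname{rank}U=q,\ \mu(U,G)=0\},\qquad\mu(U,G)=UG'-GU' .
\]
When $U$ has rank $q$, the map $G\mapsto\mu(U,G)$ is onto the skew-symmetric matrices, and its kernel is $\{US:S=S'\}$. Both facts are clear for $U=[I\ 0]$, and the general case follows by a change of basis. So $\cL$ is smooth and irreducible, with tangent space $T_x\cL=\ker d\mu_x$. The point $x$ of a generic parameter lies in no proper subvariety of $\cL$ defined over $\overline\Q$.

Conversely, if $t\cdot x\in\cL$, we may complete $\tilde U$ to an invertible matrix $\tilde V$ and solve $\tilde G=\tilde U\tilde S$ for a symmetric $\tilde S$. Then
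\begin{equation}\label{eq:lift}
\tilde B=\tilde V\Lambda\tilde V^{-1},\qquad
\tilde\Gamma=\tilde V\tilde S\tilde V',\qquad
\tilde\Sigma=\tilde V(\tilde S-\Lambda\tilde S\Lambda)\tilde V'
\end{equation}
is a possibly complex parameter with the same session autocovariances. Locally, $\tilde V$ and $\tilde S$ can be chosen to depend continuously on $t\cdot x$, starting from any given choice.

The diagonal blocks of $\mu(t\cdot x)$ do not depend on $t$. Thus $\mu(t\cdot x)=0$ is a system of $\sum_{a<b}m_am_b$ equations in $p(r-1)$ unknowns.

\subsection{Stresses}

Let $u^k,g^k$ be the columns of $U,G$. For $\tau\in\C^{r\times p}$, let $\tau x$ be the derivative of \eqref{eq:action} at the all-ones matrix in the direction $\tau$. Put
\[
\mathcal E_x=T_x\cL+\{\tau x:\tau\in\C^{r\times p}\}.
\]
The annihilator of $T_x\cL$ consists of the gradients $(WG,-WU)$ of the functions $\sum_k(u^k)'Wg^k$, where $W$ is skew-symmetric. Such a gradient pairs with $\tau x$ to give $\sum_{a,k}\tau_{ak}e_{ak}(W)$, where
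\[
e_{ak}(W)=(u^k)'\Pi_aWg^k+(g^k)'\Pi_aWu^k .
\]
Call a skew-symmetric $W$ a \emph{stress} at $x$ if all $e_{ak}(W)$ vanish. Then
\begin{equation}\label{eq:ann}
\mathcal E_x^\perp=\{(WG,-WU):\ W\text{ is a stress at }x\}.
\end{equation}
Since $\sum_ae_{ak}=0$, the functionals $e_{ak}$ have rank at most $p(r-1)$. Therefore
\begin{equation}\label{eq:dim}
\dim\mathcal E_x\le\dim\cL+p(r-1)\qquad\text{for every }x\in\cL .
\end{equation}
Call $x$ \emph{rigid} if the rank is exactly $p(r-1)$, so that equality holds. Call it \emph{strongly rigid} if, in addition, the rows in block $1$ of all stresses at $x$ together span $\C^q$. Both are Zariski open conditions defined over $\Q$.

An \emph{allocation} is a list of nonnegative integers $\nu_1,\dots,\nu_r$ with sum $p$ such that $\nu_a+\nu_b\le m_am_b$ for all $a\ne b$. It is \emph{strict} if the inequality is strict whenever $a=1$.

\begin{lemma}\label{lem:rigid}
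If there is an allocation, then $(U,U)$ is rigid for all $U$ in a nonempty Zariski open set. If there is a strict allocation and $m_1\ge2$, the same holds for strong rigidity.
\end{lemma}

\begin{proof}
Give each index $k$ a home block $a(k)$, with $\nu_a$ indices at home in block $a$. Choose vectors $y_{kb}\in\C^{m_b}$. Let $u^k=g^k$ equal $y_{k,a(k)}$ on its home block and $\delta y_{kb}$ on each other block $b$. For $b\ne a(k)$,
\[
\frac{e_{bk}(W)}{2\delta}\longrightarrow y_{kb}'W_{b,a(k)}\,y_{k,a(k)}\qquad\text{as }\delta\to0,
\]
where $W_{ba}$ denotes a block of $W$. These $p(r-1)$ limiting functionals decouple. For $a<b$, the block $W_{ab}$ is paired with the $\nu_a+\nu_b$ rank-one matrices $y_{ka}y_{kb}'$ with $a(k)\in\{a,b\}$. Rank-one matrices span $\C^{m_a\times m_b}$ and $\nu_a+\nu_b\le m_am_b$, so for generic $y$ these matrices are independent. The limiting functionals are then independent, and so are the $e_{bk}$ with $b\ne a(k)$ for small $\delta\ne0$. This gives rigidity.

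Suppose the allocation is strict, and fix $b\ne1$. We claim that for generic $y$, some $m_1\times m_b$ matrix of rank $m_b$ annihilates all the rank-one matrices of the pair $(1,b)$. Together with their independence this is a Zariski open condition, so one example suffices. Take $W_0=[I\ 0]'$, which is possible since $m_1\ge m_b$. Its annihilator is spanned by the rank-one matrices $\mathbf e_i\mathbf e_j'$ with $i\ne j$ and $(\mathbf e_i+\mathbf e_j)(\mathbf e_i-\mathbf e_j)'$ with $i<j\le m_b$, where the $\mathbf e_i$ are standard basis vectors. Among these we can choose $\nu_1+\nu_b\le m_1m_b-1$ independent ones. This proves the claim.

Consequently, the rows in block $1$ of the matrices in the common kernel of the limiting functionals span the coordinates of each block $b\ne1$. They also span those of block $1$, because $W_{11}$ is an arbitrary skew-symmetric matrix and $m_1\ge2$. The kernel of a family of independent functionals varies continuously, so the spanning property persists for small $\delta\ne0$. Finally, both properties are open, so we may perturb $U$ to have rank $q$.
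\end{proof}

\subsection{From Local to Global Uniqueness}

\begin{proposition}\label{prop:unique}
Consider a generic parameter. If there is an allocation, only finitely many multipliers occur. If there is a strict allocation and $m_r\ge2$, every multiplier is trivial.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:rigid} and the irreducibility of $\cL$, the point $x$ is rigid in the first case and strongly rigid in the second. Let $t$ have first row all ones and satisfy $\tilde x=t\cdot x\in\cL$.

Let $\mathcal Z$ be the smallest variety over $\overline\Q$ that contains $(x,t)$. It is irreducible, the equations $\mu(x)=\mu(t\cdot x)=0$ hold on it, and it dominates $\cL$ because $x$ is generic. By generic smoothness in characteristic zero, the projection $T_{(x,t)}\mathcal Z\to T_x\cL$ is onto. So for each $\xi\in T_x\cL$ there is a $\tau$ with $t\cdot\xi+\tau\tilde x\in T_{\tilde x}\cL$. Also $t\cdot(\tau x)=\tau\tilde x$ for every $\tau$. Hence $t\cdot\mathcal E_x\subseteq\mathcal E_{\tilde x}$. Rigidity of $x$ and \eqref{eq:dim} now force
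\begin{equation}\label{eq:equal}
t\cdot\mathcal E_x=\mathcal E_{\tilde x}.
\end{equation}
In particular $\tilde x$ is rigid. This means that the system $\mu(t\cdot x)=0$ has an injective Jacobian in its $p(r-1)$ unknowns at $t$. Every solution with $t\cdot x\in\cL$ is thus an isolated point of an algebraic set, so there are finitely many.

For the second claim, take annihilators in \eqref{eq:equal} and use \eqref{eq:ann}. For every stress $W$ at $x$ there is a matrix $\tilde W$ with
\[
t\cdot(WU,WG)=(\tilde W\tilde U,\tilde W\tilde G).
\]
The multiplier does not change the rows in block $1$. So those rows of $W[U\ G]$ lie in the row space of $[\tilde U\ \tilde G]$. By strong rigidity they span the whole row space of $[U\ G]$ as $W$ varies. Both row spaces have dimension $q$, so they coincide. Since $G=US$, it follows that $\tilde G=\tilde US$, with the same $S$.

Fix a block, let $s\in\C^p$ be its row of $t$, and let $u,v\in\C^p$ be two of its rows of $U$. The identity $\tilde G=\tilde US$ gives
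\begin{equation}\label{eq:s}
(Su)\oslash s=S(s\odot u),\qquad(Sv)\oslash s=S(s\odot v).
\end{equation}
Therefore $(Sv)\odot S(s\odot u)=(Su)\odot S(s\odot v)$. This is a linear system in $s$, and constant vectors solve it. To find its generic rank, take for $S$ the identity plus the adjacency matrix of a star centered at $1$. Equation $k\ne1$ becomes $(s_1-s_k)(u_1v_k-u_kv_1)=0$, so the rank is $p-1$ for suitable $u,v$. It is thus $p-1$ for our algebraically independent $(S,u,v)$ as well. Hence $s$ is constant, and \eqref{eq:s} shows that the constant is $\pm1$.
\end{proof}

\subsection{Non-uniqueness}\label{sec:nonunique}

\begin{proposition}\label{prop:nonunique}
Let $r\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_{a<b}m_am_b=p(r-1)$ and there is an allocation, then every parameter in some nonempty open set has a twin with a nontrivial multiplier.
\item If $\sum_{a<b}m_am_b<p(r-1)$, then every generic parameter has a continuum of twins with distinct multipliers.
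\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $t_0$ be all ones except for a single $-1$ in its second row. For $x_0=(U,U)$, the point $t_0\cdot x_0$ again has two equal components. By Lemma~\ref{lem:rigid}, we can choose a real $U$ without zero entries so that both points lie in $\cL$ and are rigid. The square system $\mu(t\cdot x)=0$ then has an invertible Jacobian in $t$ at $(x_0,t_0)$. By the implicit function theorem, it has a real solution $t$ near $t_0$ for every real $x\in\cL$ near $x_0$.

Complete $U$ to a real invertible $V$, and take $S=I$ and distinct $\lambda_k\in(-1,1)$. A real neighborhood of $(\Lambda,V,S)$ gives an open subset of $\Theta$. For each of its points, \eqref{eq:lift} gives a real parameter with $\tilde S$ near $I$, and hence with $\tilde\Sigma\succ0$. Its multiplier is near $t_0$, so it is nontrivial.

(b) Sequences that satisfy linear recurrences of order $p$ are equal once their first $2p$ terms are. So the twins lie in a fiber of a real polynomial map of $(B,\Gamma)$. This map has constant rank in a complex neighborhood of a generic point. There its complex fiber is a manifold, and is the complexification of the real fiber.

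The system $\mu(t\cdot x)=0$ has fewer equations than unknowns, so the all-ones solution is not isolated over $\C$. By \eqref{eq:lift}, the multiplier is a nonconstant holomorphic function on the local complex fiber. It is therefore nonconstant on the local real fiber, which is connected and consists of twins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (i) we have $q=p$, $m_r\ge2$ and $m_1\ge3$. Since $m_am_b-m_a-m_b=(m_a-1)(m_b-1)-1$, the choice $\nu_a=m_a$ is a strict allocation, and Proposition~\ref{prop:unique} applies. In case (ii), $\nu_a=2$ is an allocation and $4\binom r2=p(r-1)$. Apply Propositions~\ref{prop:unique} and~\ref{prop:nonunique}(a). In case (iii), let node $i$ have no neighbor. The design reveals no more than the two sessions $\{i\}$ and $\{i\}^c$. For these, $1\cdot(p-1)<p$, and Proposition~\ref{prop:nonunique}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
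If $m_1m_2>p$, then $m_2\ge2$ and $(p,0)$ is a strict allocation. If $rm^2>2p$, we can choose a strict allocation with $\nu_1<m^2/2$ and all $\nu_a\le m^2/2$. Proposition~\ref{prop:unique} applies in both cases. When equality holds, use Proposition~\ref{prop:nonunique}(a), with the allocation $(p,0)$ or $\nu_a=m^2/2$. Below the thresholds, use Proposition~\ref{prop:nonunique}(b).
\end{proof}

\section{Estimation Error for the Stitching Estimator}\label{sec:error}

From now on the sessions partition the nodes, and $H\le p$. The population Hankel matrices factor as $\cH_a=\mathcal O_a\mathcal K_a$ and $\cH_a^+=\mathcal O_aB_0\mathcal K_a$. Here $\mathcal O_a$ has block rows $C_aB_0^h$ and $\mathcal K_a$ has block columns $B_0^h\Gamma C_a'$, for $0\le h<H$.

\subsection{Two Conditions}

Let $\kappa\ge p$ bound both $\norm\Gamma$ and $\sum_h\norm{B_0^h}$. We need the following.
\begin{enumerate}[label=(C\arabic*)]
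\item $\sigma_p(\cH_a)\ge1/\kappa$ for every $a$.
\item $\vartheta_3(B_0,\Gamma;\Omega_1,\Omega_a)\ge1/\kappa$ for every $a\ne1$.
\end{enumerate}

\begin{proposition}\label{prop:det}
There is a universal constant $c$ with the following property. Suppose (C1) and (C2) hold, and $\norm{\hat\Gamma_a(h)-\Gamma_a(h)}_F\le\varepsilon\le\kappa^{-c}$ for all $a$ and all $h<2H$. Then $\min_D\norm{\hat B-DB_0D}_F\le\kappa^c\varepsilon$.
\end{proposition}

\begin{proof}
Write $\approx$ for equality up to $\kappa^{O(1)}\varepsilon$. Weyl's inequality gives $\sigma_p(P_a'\cH_aQ_a)\ge1/(2\kappa)$. Put $T_a=\mathcal K_aQ_a$. Since $P_a'\cH_aQ_a=(P_a'\mathcal O_a)T_a$, both $T_a$ and its inverse have norm $\kappa^{O(1)}$. Evaluating \eqref{eq:hk} with the population Hankel matrices and the same $P_a,Q_a$ shows that
\[
(\hat C_a,\hat A_a,\hat N_a)\approx(C_aT_a,\ T_a^{-1}B_0T_a,\ T_a^{-1}\Gamma C_a').
\]
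Insert these exact values in \eqref{eq:stitch}, and substitute $X=T_1^{-1}FT_a$ and $Y=T_a^{-1}RT_1$. The three residuals become
\[
T_1^{-1}(B_0F-FB_0)T_a,\qquad T_a^{-1}(B_0R-RB_0)T_1,\qquad C_1(F\Gamma-\Gamma R')C_a'.
\]
By (C2), the kernel of this linear map of $(X,Y)$ is spanned by $(T_1^{-1}T_a,T_a^{-1}T_1)$, and its other singular values are at least $\kappa^{-O(1)}$. The minimizer of \eqref{eq:stitch} has exact residual $\approx0$, so it is $\approx$ a unit vector in the kernel. After rescaling, $Y_a\approx\pm T_a^{-1}T_1$. Thus $\hat T\approx DT_1$ for a block sign matrix $D$, and $\hat B\approx DB_0D$.
\end{proof}

\subsection{Deviation Bound}

Let $\hat\Gamma_a(h)$ be the average of the $n-h$ available products at lag $h$. Expanding $w_t=\sum_jB_0^j\epsilon_{t-1-j}$ gives
\[
\hat\Gamma_a(h)=\sum_{j,l\ge0}C_aB_0^j\Big[\frac1{n-h}\sum_t\epsilon_{t+h-1-j}\,\epsilon_{t-1-l}'\Big](B_0^l)'C_a'.
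\]
Each bracket is an average of uncorrelated matrices. By Minkowski's inequality,
\begin{equation}\label{eq:dev}
\E\norm{\hat\Gamma_a(h)-\Gamma_a(h)}_F^2\le\frac{\E\norm{\epsilon_t}^4}{n-h}\Big(\sum_j\norm{B_0^j}\Big)^4 .
\end{equation}

To bound the last factor, abbreviate $\vartheta_i=\vartheta_i(\bar B)$ for $i=0,1$, and suppose $\norm{B-\bar B}\le1/(2\vartheta_1)$. Then $\norm B\le2\vartheta_0$. By the maximum principle and a Neumann series, $\norm{(I-Bz)^{-1}}$ is at most $2\vartheta_1$ for $|z|\le1$, and at most $4\vartheta_1$ for $|z|\le1+1/(8\vartheta_0\vartheta_1)$. Cauchy's estimate gives
\begin{equation}\label{eq:powers}
\sum_j\norm{B^j}\le36\,\vartheta_0\vartheta_1^2 .
\end{equation}
Under \eqref{eq:smooth} this applies to $B_0$ whenever $\norm Z\le3\sqrt p$, which fails with probability at most $e^{-p/2}$.

\section{Anti-concentration of the Stitching Gap}\label{sec:anti}

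It remains to verify (C1) and (C2) in the setting of Theorem~\ref{thm:est}. There $32\sqrt p\le m\le p/2$, so $p\ge4096$. Put $\ell=\lfloor m/2\rfloor$ and $d=\lfloor\ell/40\rfloor$. Then
\[
2\ell\le p/2,\qquad 6d\le p,\qquad d(\ell-d)\ge5p .
\]
Fix a session $a\ne1$. Choose $\cI\subset\Omega_1$ and $\cJ\subset\Omega_a$ of size $\ell$, and subsets $\cI_0\subset\cI$ and $\cJ_0\subset\cJ$ of size $d$. We first argue as if $B$ and $\Gamma$ could be perturbed independently. Lemma~\ref{lem:transfer} then transfers the conclusions to the model \eqref{eq:smooth}.

For $L\ge p$, call a real matrix $B$ \emph{$L$-regular} if the following hold, where $V$ is its eigenvector matrix with unit columns.
\begin{enumerate}[label=(R\arabic*)]
\item $\norm B\le L$, the eigenvalues of $B$ are at least $1/L$ apart, and $\norm{V^{-1}}\le L$.
\item For $A=C_{\cI_0}V$ and $A=C_{\cJ_0}V$, every column of $A$ has norm at least $1/L$. Moreover, for every unit $\alpha\in\C^d$, fewer than $3d$ entries of $\alpha'A$ have modulus below $1/L$.
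\end{enumerate}

\begin{lemma}\label{lem:gap}
Let $B$ be $L$-regular, let $\Gamma$ be symmetric with $\norm\Gamma\le L$, and let $1/L\le\eta\le1$. If $Z_1$ is a GOE matrix, then $\vartheta_3(B,\Gamma+\eta Z_1;\cI,\cJ)\ge L^{-O(1)}$ with probability at least $1-p^{-4}$.
\end{lemma}

The proof uses nets of different sizes for structured and unstructured candidates, in the manner of \cite{RV08}.

\begin{proof}
Let $\mathcal A$ be the $p$-dimensional space of real matrices that commute with $B$. Each $F\in\mathcal A$ has the form $V\operatorname{diag}(f)V^{-1}$. Put $\Gamma_1=\Gamma+\eta Z_1$ and
\[
\operatorname{res}(F,R)=\norm{(F\Gamma_1-\Gamma_1R')_{\cI\cJ}}_F .
\]
We work on the event that $\norm{Z_1}\le p$ and $\norm{(\Gamma_1)_{\cI\cJ}}_F\ge\eta$, which fails with probability at most $p^{-5}$. On it, $\operatorname{res}$ is $L^{O(1)}$-Lipschitz. Let $\tau=L^{-c}$ for a large universal $c$. No $O(1)$ in Steps 1--3 depends on $c$. We show that every unit pair in $\mathcal A^2$ with $\operatorname{res}\le\tau$ is close to a multiple of $(I,I)$.

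Write $F^\circ=F_{\cI_0\cI_0^c}$ and $R^\circ=R_{\cJ_0\cJ_0^c}$. For a fixed pair with $\sigma_j(F^\circ)\ge y$, we have
\begin{equation}\label{eq:smallball}
\P[\operatorname{res}(F,R)\le x]\le\Big(\frac x{\eta y}\Big)^{j(\ell-j)} .
\end{equation}
To see this, condition on the rows and columns of $Z_1$ in $\cI_0$. The rows of the residual matrix in $\cI_0$ then equal a constant plus $\eta F^\circ(Z_1)_{\cI_0^c\cJ}$. Multiply on the left by the $j$ leading left singular vectors of $F^\circ$. Multiply on the right by $\ell-j$ orthonormal vectors supported on $\cJ$ and orthogonal to the $j$ leading right singular vectors. By orthogonal invariance of the GOE, the result consists of $j(\ell-j)$ independent Gaussians with standard deviations at least $\eta y$. This proves \eqref{eq:smallball}. By transposition, it also holds when $\sigma_j(R^\circ)\ge y$.

\emph{Step 1: pairs with $\sigma_d(F^\circ)\ge\tau^{1/2}$ or $\sigma_d(R^\circ)\ge\tau^{1/2}$.} This set of unit pairs contains a $\tau$-net of itself of size at most $(3/\tau)^{2p}$. Apply \eqref{eq:smallball} with $j=d$. The probability that some such pair has $\operatorname{res}\le\tau$ is at most
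\[
(3/\tau)^{2p}\big(L^{O(1)}\tau^{1/2}\big)^{5p}\le p^{-5}.
\]

\emph{Step 2: the remaining pairs with $\norm{F^\circ}\ge\tau^{1/4}$ or $\norm{R^\circ}\ge\tau^{1/4}$.} Since $\sigma_d(F^\circ)<\tau^{1/2}$, there is a unit $\alpha\in\R^d$ with $\norm{\alpha'F^\circ}<\tau^{1/2}$. Let $\Phi=F_{\cI_0\cI_0}$ and $\zeta=\Phi'\alpha$, and let $a_k$ be the columns of $C_{\cI_0}V$. The eigenvector equations for $F$ give
\[
|f_k\,\alpha'a_k-\zeta'a_k|\le\tau^{1/2}\qquad\text{for all }k.
\]
Here $\norm\zeta\le1$ and $|f_k|\le1$. By (R2), $|\alpha'a_k|\ge1/L$ outside a set of fewer than $3d$ indices. Specify this set, and specify to accuracy $\tau^{1/2}$ the vectors $\alpha,\zeta$ and the complex values $f_k$ on the set. These at most $8d$ real numbers determine $F$ to within $L^{O(1)}\tau^{1/2}$. The same holds for $R$.

The pairs of this step therefore contain an $L^{O(1)}\tau^{1/2}$-net of size $L^{O(d)}\tau^{-8d}$. Apply \eqref{eq:smallball} with $j=1$, and recall that $8d\le\ell/5$. The probability that some such pair has $\operatorname{res}\le\tau$ is at most
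\[
L^{O(d)}\tau^{-8d}\big(L^{O(1)}\tau^{1/4}\big)^{\ell-1}\le\big(L^{O(1)}\tau^{1/25}\big)^\ell\le p^{-5}.
\]

\emph{Step 3: pairs with $\norm{F^\circ},\norm{R^\circ}<\tau^{1/4}$.} Write $\approx$ for equality up to $L^{O(1)}\tau^{1/4}$. Then $\Phi a_k\approx f_ka_k$ for all $k$. Let $\alpha\in\C^d$ be a unit vector with $\alpha'\Phi=\varphi\alpha'$. By (R2), $f_k\approx\varphi$ for at least $p-3d\ge3d$ indices. For these, $(\Phi-\varphi I)a_k\approx0$. Applying (R2) to each row of $\Phi-\varphi I$ gives $\Phi\approx\varphi I$. Since $\norm{a_k}\ge1/L$, we get $f_k\approx\varphi$ for all $k$. So $F\approx\varphi I$, and we may take $\varphi$ real. Likewise $R\approx\psi I$. If $\operatorname{res}\le\tau$, then $(\varphi-\psi)(\Gamma_1)_{\cI\cJ}\approx0$, so $\varphi\approx\psi$. The pair is thus within $1/4$ of a multiple of $(I,I)$.

Finally, let $(F,R)\perp(I,I)$ be any unit pair, and put $x=\norm{\mathcal S(F,R)}_F$. Delete the off-diagonal entries of $V^{-1}FV$ and $V^{-1}RV$. By (R1), this moves the pair by at most $L^{O(1)}x$, and the new pair lies in $\mathcal A^2$. If $x\le\tau L^{-c'}$ for a large enough $c'$, the new pair, after normalization, has $\operatorname{res}\le\tau$ and distance at least $1/2$ from the multiples of $(I,I)$. This contradicts Steps 1--3.
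\end{proof}

For (C1) we use an elementary bound. Let $A$ be fixed with at most $p$ rows and columns, and let $Z_2$ have i.i.d.\ standard Gaussian entries. Then
\begin{equation}\label{eq:smin}
\P[\sigma_{\min}(A+\eta Z_2)\le\eta x]\le p^{3/2}x .
\end{equation}
Indeed, it suffices to treat a largest square submatrix. If its least singular value is at most $\eta x$, then some column is within $\sqrt p\,\eta x$ of the span of the others. For each column this has probability at most $\sqrt p\,x$.

\begin{lemma}\label{lem:krylov}
Let $L\ge p$, $\norm B\le L$ and $1/L\le\eta\le1$. Let $N\in\R^{p\times\ell}$ satisfy $\sigma_\ell(N)\ge1/L$, and let $H\ge p/\ell$. Put $B_1=B+\eta Z_2$. With probability at least $1-p^{-4}$,
\[
\sigma_p\big([N\ \ B_1N\ \cdots\ B_1^{H-1}N]\big)\ge L^{-O(H)}.
\]
\end{lemma}

\begin{proof}
Let $\cV_1$ be the range of $N$. Let $\cV_{j+1}$ be the projection of $B_1\cV_j$ onto the orthogonal complement of $\cV_1+\dots+\cV_j$. The spaces $\cV_1,\dots,\cV_j$ are determined by the action of $Z_2$ on $\cV_1+\dots+\cV_{j-1}$. Given that action, the restriction of $Z_2$ to $\cV_j$ is again standard Gaussian.

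By \eqref{eq:smin}, with the stated probability, $\norm{Z_2}\le p$ and all the projected maps have full rank and least singular value at least $\eta p^{-7}$. Then $\cV_1+\dots+\cV_H=\R^p$. Every unit vector in $\cV_{j+1}$ equals $B_1v-v'$, where $v\in\cV_j$ and $v'\in\cV_1+\dots+\cV_j$ have norm $L^{O(1)}$. By induction on $j$, every unit vector in $\R^p$ is the image under $[N\ \cdots\ B_1^{H-1}N]$ of a vector of norm $L^{O(H)}$.
\end{proof}

In \eqref{eq:smooth}, the stationary covariance is a function $\Gamma_B$ of the transition matrix $B$. The next lemma shows that, as seen from at most half of the nodes, independent perturbations of $B$ and $\Gamma$ can be imitated by perturbing $B$ alone. Let $E=\cI\cup\cJ$ and
\[
\cU=\big\{B:\ \norm{B-\bar B}\le3\gamma\sqrt p,\ \ \sigma_{\min}(B_{EE^c})\ge\gamma p^{-6}\big\}.
\]
Let $\cU^+$ be the open Frobenius neighborhood of $\cU$ of radius $\gamma p^{-6}/4$.

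\begin{lemma}\label{lem:transfer}
There are universal constants $c_2,c_3$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item Let $\phi:\cU^+\to\R^{p\times p}$ be smooth, with $\phi-\mathrm{id}$ and its derivative bounded by $M^{-c_2}$. Then for every Borel set $\cB$,
\[
\P[B_0\in\cB]\le p^{-4}+2\,\P[B_0\in\cU^+,\ \phi(B_0)\in\cB].
\]
\item Let $\Delta=(\Delta_1,\Delta_2)$, with $\Delta_2$ symmetric and $\norm\Delta_F\le M^{-c_3}$. There is a map $\phi_\Delta$ as in (a), smooth in $\Delta$, with the following property. For each $B\in\cU^+$, some $Q$ with $\norm{Q-I}\le1/2$ satisfies
\[
C_EQ=C_E,\qquad\phi_\Delta(B)=Q(B+\Delta_1)Q^{-1},\qquad\Gamma_{\phi_\Delta(B)}C_E'=Q(\Gamma_B+\Delta_2)C_E' .
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. We also use the bounds of \cite{BGKS20} on eigenvalue gaps and eigenvector condition numbers under real Gaussian perturbations, in the following form. Under \eqref{eq:smooth}, with probability at least $1-p^{-4}$, the matrix $B_0$ satisfies (R1) with $L=M^{O(1)}$.

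\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\eta=M^{-c}$ for a large universal $c$, and let $Z_1,Z_2$ be as above and independent of $B_0$. We apply Lemma~\ref{lem:transfer}(a) to three random maps built from $\eta Z_1$ or $\eta Z_2$. Each map is admissible when its Gaussian matrix has Frobenius norm at most $3p$, which has probability at least $1/2$. Averaging over this event replaces the factor $2$ in the lemma by $4$.

\emph{Regularity.} Take $\phi(B)=QBQ^{-1}$ with $Q=I+\eta Z_2$. Condition on a $B_0$ that satisfies (R1). The eigenvectors of $\phi(B_0)$ are the columns of $QV$, so (R1) is preserved up to constants. Fix a unit $\alpha\in\C^d$, and let $V_T$ consist of $3d$ columns of $V$. Some $|\alpha_i|$ is at least $p^{-1/2}$. Condition on all rows of $Z_2$ except the corresponding row $z'$. The real-linear map $z\mapsto z'V_T$ has Gram matrix $\operatorname{Re}(V_TV_T^*)\succeq\frac12V_TV_T^*$, so it has $3d$ singular values of size at least $M^{-O(1)}$. Hence
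\[
\P\big[\norm{\alpha'C_{\cI_0}QV_T}_\infty\le3x\big]\le(M^{O(1)}x)^{3d}.
\]
Take a union bound over the at most $p^{3d}$ choices of columns and an $x$-net of at most $(3/x)^{2d}$ vectors $\alpha$. The total is $(M^{O(1)}x)^d$. The same estimate for a single column bounds the column norms from below, and $\cJ_0$ is treated identically. For a suitable $x=M^{-O(1)}$, the failure probability is at most $p^{-4}$. By Lemma~\ref{lem:transfer}(a), $B_0$ is $M^{O(1)}$-regular except with probability $9p^{-4}$.

\emph{Condition (C2).} Take $\phi_\Delta$ with $\Delta=(0,\eta Z_1)$. Compare the maps $\mathcal S$ of $(B,\Gamma_B+\eta Z_1)$ and of $(\phi_\Delta(B),\Gamma_{\phi_\Delta(B)})$ under the substitution $(F,R)\mapsto(QFQ^{-1},QRQ^{-1})$. By Lemma~\ref{lem:transfer}(b), the first two components are conjugated by $Q$ and the third is unchanged. So the two gaps agree up to a universal factor. Lemma~\ref{lem:gap} now gives $\vartheta_3(B_0,\Gamma;\cI,\cJ)\ge M^{-O(1)}$, except with probability $41p^{-4}$.

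\emph{Condition (C1).} Take $\phi_\Delta$ with $\Delta=(\eta Z_2,0)$, and put $B_1=B+\eta Z_2$. By Lemma~\ref{lem:transfer}(b), the autocovariances of $\phi_\Delta(B)$ on $\cI$ are $C_\cI B_1^h\Gamma_BC_\cI'$. Apply Lemma~\ref{lem:krylov} to $(B',C_\cI')$ and to $(B,\Gamma_BC_\cI')$, noting that $\Gamma_B\succeq\Sigma$. The Hankel matrix on $\cI$ then has $p$-th singular value at least $M^{-O(H)}$. The same holds for $\cJ$. These bounds transfer to $B_0$ except with probability $17p^{-4}$. The two matrices are submatrices of $\cH_1$ and $\cH_a$.

By a union bound over $a$ and by \eqref{eq:powers}, conditions (C1) and (C2) hold with $\kappa=M^{O(p/m)}$, with probability at least $1-1/(2p)$. By \eqref{eq:dev} and Chebyshev's inequality, all the required autocovariances have error at most $M^{O(1)}/\sqrt n$, except with probability $1/(2p)$. Proposition~\ref{prop:det} completes the proof.
\end{proof}

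\section{Conclusions}

The pairwise coverage assumed in \cite{JW18} is far more than identifiability requires. For a generic process, it is enough that no node be recorded only in isolation, with the perfect matching as the single exception. For large disjoint sessions the missing interactions can be recovered by linear algebra, at a statistical cost that is necessarily exponential in the number of sessions.

Our results are generic or smoothed, and do not give the logarithmic dependence on $p$ that sparsity yields under full coverage. We do not know an efficient algorithm for sessions much smaller than $\sqrt p$. We also do not know whether single-node recordings identify a generic $B_0$ when $\Sigma$ is known.

\appendix

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

(a) By \eqref{eq:smin} and the tail bound for $\norm Z$, we have $\P[B_0\notin\cU]\le p^{-4}$. For $\tilde B\in\cU$, the map $B\mapsto\tilde B+B-\phi(B)$ is a contraction of the closed ball of radius $\gamma p^{-6}/8$ around $\tilde B$. Its fixed point satisfies $\phi(B)=\tilde B$. Hence $\cB\cap\cU$ is contained in the image of $\phi^{-1}(\cB)\subseteq\cU^+$.

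For large $c_2$, the Jacobian determinant of $\phi$ is at most $(1+M^{-c_2})^{p^2}\le\sqrt2$. The logarithm of the density of $B_0$ is $M^{O(1)}$-Lipschitz near $\cU^+$, so the density at $\phi(B)$ is at most $\sqrt2$ times that at $B$. A change of variables gives the claim.

(b) We use a classical freedom in stochastic realization \cite{LP15}: neither the $E^c\times E^c$ block of $\Gamma$ nor the choice of coordinates outside $E$ affects the autocovariances on $E$. Put
\[
B_1=B+\Delta_1,\qquad\Gamma_1=\Gamma_B+\Delta_2,\qquad N=(\Gamma_1-B_1\Gamma_1B_1'-\Sigma)_{EE}.
\]
The matrix $A=(B_1)_{EE^c}$ has no more rows than columns, and $\sigma_{\min}(A)\ge\gamma p^{-6}/2$. Let $A^+=A'(AA')^{-1}$. Obtain $\Gamma_2$ from $\Gamma_1$ by adding $A^+N(A^+)'$ to its $E^c\times E^c$ block. Then $\Gamma_2C_E'=\Gamma_1C_E'$, and $\Sigma_2=\Gamma_2-B_1\Gamma_2B_1'$ satisfies $(\Sigma_2)_{EE}=\Sigma_{EE}$. Also $\norm{\Sigma_2-\Sigma}\le M^{O(1)}\norm\Delta_F$, so $\Sigma_2\succeq\Sigma/2$.

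List the nodes of $E$ first, and let $\operatorname{chol}$ denote the lower triangular Cholesky factor. Define
\[
Q=\operatorname{chol}(\Sigma)\operatorname{chol}(\Sigma_2)^{-1},\qquad\phi_\Delta(B)=QB_1Q^{-1}.
\]
The two factors have the same leading block, so $C_EQ=C_E$. Since $Q\Sigma_2Q'=\Sigma$ and $B_1$ is stable, $\Gamma_{\phi_\Delta(B)}=Q\Gamma_2Q'$. The required identities follow.

For $\Delta=0$ we have $Q=I$ and $\phi_0=\mathrm{id}$. The construction consists of a fixed number of matrix sums, products, inversions and Cholesky factorizations, including the inversion of the Lyapunov operator $X\mapsto X-BXB'$. By \eqref{eq:powers} and the bounds above, all matrices and inverses involved have norm $M^{O(1)}$. So the first and second derivatives of $Q$ and $\phi_\Delta(B)$ in $(B,\Delta)$ are bounded by $M^{O(1)}$. Integrating from $0$ to $\Delta$ bounds $Q-I$, $\phi_\Delta-\mathrm{id}$ and its derivative by $M^{O(1)}\norm\Delta_F$. It remains to take $c_3$ large. \qed

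\section{Proof of Theorem~\ref{thm:lower}}

Except with probability $e^{-p/2}$, we have $\norm{B_0}\le\beta$. For any matrix with this norm bound, $\norm{\Gamma_a(h)}\le2\beta^h$. Its spectral density is at least $(1+\beta)^{-2}I$, so the covariance matrix of the entire data set is at least $I/2$.

The spectral norm ball of radius $2$ in $\R^{m\times m}$ can be partitioned into at most $(9\beta^{-h_0})^{m^2}$ sets of diameter at most $\beta^{h_0}$. Group the matrices $B$ with $\norm B\le\beta$ into cells, according to which of these sets contain $\Gamma_a(h)$ for each $a$ and each $h<h_0$. Since $(p/m)h_0m^2\le p^2/2$, there are at most $(3\beta^{-h_0/2})^{p^2}$ cells.

Take two matrices in one cell, and let $\Xi,\tilde\Xi$ be the covariance matrices of their data sets. Then
\[
\norm{\Xi-\tilde\Xi}_F^2\le2np\Big(h_0\beta^{2h_0}+16\sum_{h\ge h_0}\beta^{2h}\Big)=O(np^2\beta^{2h_0}).
\]
The symmetrized Kullback--Leibler divergence of the two Gaussian laws is
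\[
\tfrac12\operatorname{tr}\big((\Xi-\tilde\Xi)\Xi^{-1}(\Xi-\tilde\Xi)\tilde\Xi^{-1}\big)\le2\norm{\Xi-\tilde\Xi}_F^2 .
\]
For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/10$. At this cost, we may assume that the data are generated by a fixed representative of the cell of $B_0$.

Let $\varepsilon=\gamma p\beta^{h_0/2}/20$. Any fixed output is within $\varepsilon$ of some $DB_0D$ only if $B_0$ lies in one of at most $2^p$ Frobenius balls of radius $\varepsilon$. Bounding the Gaussian density by its maximum, each ball has probability at most $(\sqrt e\,\varepsilon/(\gamma p))^{p^2}$. Summing over the cells, the success probability is at most
\[
e^{-p/2}+\frac1{10}+2^p\Big(\frac{3\sqrt e}{20}\Big)^{p^2}<\frac12 .
\]
This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:sparse}}\label{app:sparse}

We first show that for almost all weights, the eigenvalues are distinct and no minor of the eigenvector matrix vanishes. The use of a full symmetric group for this purpose follows \cite{EJK23}.

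Consider the complex matrices that are supported on the graph and have distinct eigenvalues. As base point take $\operatorname{diag}(a_1,\dots,a_p)$ with generic $a_i$. Put weights with product $y$ on one directed cycle $\mathcal C$ of length at least two, and zero on the other off-diagonal entries. The eigenvalues are then the $a_i$ with $i\notin\mathcal C$, together with the roots of $\prod_{i\in\mathcal C}(z-a_i)=y$. This polynomial has simple critical points with distinct critical values. Its monodromy group in $y$ is therefore transitive and generated by transpositions, so it is the symmetric group on $\mathcal C$. Since the graph is strongly connected, these groups generate all permutations of the eigenvalues.

Hence the covering space of matrices with ordered eigenvalues is connected. On it, the vanishing of a given minor of $V$ is an analytic condition. This condition fails at the base point for a suitable ordering. So the matrices with a vanishing minor form a proper analytic subset, whose real points have measure zero.

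Fix a stable $B_0$ with distinct eigenvalues outside this subset. Any $d$ columns of $C_{\cI_0}V$ or of $C_{\cJ_0}V$ are independent, so $B_0$ is $L$-regular for some finite $L$. By Lemma~\ref{lem:gap}, each stitching gap is positive for some symmetric $\Gamma$. Positivity says that $\mathcal S$ has the maximal rank $2p^2-1$, so it holds for almost every $\Gamma$.

The matrix $V$ has no zero entry, and neither does $V^{-1}\Gamma$ for almost every $\Gamma$. With $H=p$, a Vandermonde determinant then shows that $\mathcal O_a$ and $\mathcal K_a$ have rank $p$. The map $\Sigma\mapsto\Gamma$ is a linear bijection on symmetric matrices. So for almost every $\Sigma$, conditions (C1) and (C2) hold with some finite $\kappa$. Proposition~\ref{prop:det} and \eqref{eq:dev} give the claim. \qed

\end{document}
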